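# WITHOUT AN OBJECTIVE: UNDER GAUSSIAN LABEL NOISE, THE SLOW DRIFT OF MUON CAN APPROXIMATE ANY SMOOTH FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under label noise, SGD drifts along a manifold of minima by descending the trace of the Hessian. We prove that Muon has no such objective valid across models, in any geometry. Fix a positive spectral function, such as the exact polar map or NS5, a layer shape with at least two entries, and a momentum coefficient. For every smooth vector field on a ball, we construct a bilinear least squares problem with Gaussian label noise whose small step drift approximates that field and any given number of its derivatives. Smooth features realize the field exactly. The drifting coordinates may be trained by SGD, or by Muon itself as part of a one row layer. Attracting cycles and chaotic attractors therefore occur on problems where SGD descends a convex quadratic. With SGD on the drifting coordinates, the same conclusion holds for normalized steepest descent in every norm of dimension at least two. The proof rests on a dichotomy: a scale invariant update either descends its stationary loss or can produce every flow. The results concern training without weight decay, over finite intervals of slow time.

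## 1 INTRODUCTION

When a model fits its training data, noise keeps its parameters moving among the minima, and the optimizer decides where they go. Under label noise, SGD descends the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021; Li et al., 2021), and Adam reduces the sum of the square roots of its diagonal entries (Li et al., 2025). It is natural to look for the corresponding measure of sharpness for Muon (Jordan et al., 2024).

Anonymous (2026) approaches this question through coupled parameter groups, where a matrix layer stays in motion and its covariance pushes on the parameters that set its curvature. That work finds update pairs whose force is not a positive multiple of a Frobenius gradient. In each of its averaged flows, however, the trace of the curvature still decreases. This leaves open whether Muon always descends some objective in a suitable geometry, and what it can do if it does not.

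We show that under Gaussian label noise the drift can be anything. For every smooth vector field on a ball, there is a bilinear regression problem on which Muon follows an arbitrarily close field in the small step limit. This holds for every positive spectral function and every fixed momentum, with one learning rate shared by all parameters. An attracting periodic orbit excludes gradient descent in every metric, and more accurate orthogonalization cannot remove it, since the exact polar map is included.

The argument has three parts. We first derive the drift from the discrete iteration over $\eta^{-2}$ steps, allowing discontinuous updates. We then show that scale invariance leaves one candidate objective, and that any discrepancy between its gradient and the true force generates all flows. Finally we prove that the discrepancy is nonzero for every norm and every positive spectral function in dimension at least two.

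## 2 Preliminaries

### 2.1 Regression Layers

The model has layers $E_1,\dots,E_m\in\mathbb R^d$ and shared coordinates $y$ in a closed ball $\mathcal B\subset\mathbb R^p$ centered at the origin. For matrix layers, $\mathbb R^d=\mathbb R^{k\times n}$ with the Frobenius inner product. Layer $l$ predicts $J_l(y)E_l$, where the feature matrix $J_l(y)\in\mathbb R^{d\times d}$ is invertible and smooth near $\mathcal B$. With independent standard Gaussian label noise at each step, the loss is

$$\ell_t(y,E)=\frac12\sum_{l=1}^m|J_l(y)E_l-\xi_{l,t}|^2. \tag{1}$$

Every $(y,0)$ minimizes the expected loss, and the nonzero Hessian blocks there are $H_l=J_l^\top J_l$. We call the problem *bilinear* when every $J_l$ is affine in $y$. The choice $JE=C^{1/2}E$ gives the curvature model of Anonymous (2026), with label noise in place of isotropic gradient noise.

### 2.2 Normalized Updates

Each layer filters its gradients $g_t$ and applies a rule $\phi$,

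$$N_t=\sum_{j=0}^t c_jg_{t-j},\qquad E_{t+1}=E_t-\eta\,\phi(N_t). \tag{2}$$

A *momentum filter* has $c_j\ge0$, $c_0>0$, $\sum_jc_j=1$, and geometric decay. Muon's Nesterov filter is $c_0=1-\beta^2$ and $c_j=(1-\beta)\beta^{j+1}$ for $j\geq1$. A *normalized rule* is a bounded odd Borel map that is homogeneous of degree zero. We study two families.

A *norm rule* satisfies $\phi=\nabla\nu$ almost everywhere for a norm $\nu$. This covers normalized SGD, sign descent, Lion without decay, and the exact polar map. A *spectral rule* is

$$\Phi_P\big(U\operatorname{diag}(\sigma_i)V^\top\big)=U\operatorname{diag}\big(P(\sigma_i/|\sigma|)\big)V^\top, \tag{3}$$

where $P(0)=0$ and $P$ is bounded, continuous, and positive on $(0,1]$. The polar map has $P=1$ on $(0,1]$, and NS5 is the fivefold composition of the original Muon quintic.

The coordinates $y$ receive one of two updates. Under *Euclidean coupling*, $y_{t+1}=y_t-\eta\nabla_y\ell_t$. Under *spectral coupling*, defined for spectral rules, we add parameters $e\in\mathbb R^{n_0}$ with the label noise term $\frac12|e-\xi^e_t|^2$, and train $(y,e)$ as a one row matrix by (2) and (3). Here $n_0$ is a large absolute constant. In this second case Muon trains every parameter.

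## 3 Averaged Force

### 3.1 Fast Equilibrium

At frozen features, the filtered gradient noise has the law of $\zeta_t=J^\top\sum_{j\ge0}c_j\xi_{t-j}$. With $v=\sum_jc_j^2$, its restoring matrix and accumulated covariance are

$$K(J)=\frac1v\,\mathbb E[\phi(\zeta_0)\zeta_0^\top],\qquad B(J)=\sum_{j\in\mathbb Z}\mathbb E[\phi(\zeta_0)\phi(\zeta_j)^\top]. \tag{4}$$

We call $J$ *stable* when every eigenvalue of $K(J)$ has positive real part. For norm rules every invertible $J$ is stable, and for spectral rules every $J$ near the identity is stable. At stable features we define the covariance $\Sigma$ and the force $F$ by

$$K\Sigma+\Sigma K^\top=B,\qquad F(J)=J\,\Sigma(J). \tag{5}$$

### 3.2 Slow Drift

The layers fluctuate with time averaged covariance $\eta\Sigma$, and these fluctuations move $y$. On the time scale $\eta^2t$, Theorem B.1 shows that the iterates converge in probability to the solution of

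$$\dot y_j=b_j(y):=-\sum_l\big\langle F(J_l(y)),\partial_jJ_l(y)\big\rangle. \tag{6}$$

Spectral coupling multiplies $b$ by a positive constant. For comparison, inserting the linear rule in (4) gives $\Sigma=I/2$, so (6) becomes the known SGD flow $\dot y=-\frac14\nabla\sum_l\operatorname{tr}H_l$.

## 4 Scale Defect

### 4.1 Candidate Objective

Multiplying $J$ by $c>0$ multiplies $K$ by $c$ and leaves $B$ unchanged, so $F$ has degree zero. By Euler's identity, its only possible potential, up to a constant, is

$$V(J)=\langle F(J),J\rangle=\operatorname{tr}(H\Sigma),$$

which is proportional to the stationary excess loss. We call the difference between its derivative and the force the *scale defect*,

$$\Delta(J)[J_1]=\mathrm DV(J)[J_1]-\langle F(J),J_1\rangle=\big\langle \mathrm DF(J)[J_1],J\big\rangle. \tag{7}$$

If the defect vanishes identically, every model with stable features follows the gradient flow of $\sum_lV(J_l(y))$.

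### 4.2 Sign Updates

The defect is explicit for sign descent in two dimensions without momentum. Let $J$ be symmetric, with eigenvectors $(1,\pm1)/\sqrt2$ and eigenvalues $r\cos\theta$ and $r\sin\theta$. Then $K=2H/(\sqrt\pi r)$, and the arcsine law gives $B$ the eigenvalues $2-4\theta/\pi$ and $4\theta/\pi$. Hence

$$\langle F,dJ\rangle=\frac{\sqrt\pi}{2}\,dr+\frac r{\sqrt\pi}\Big[\theta\cot\theta-\Big(\frac\pi2-\theta\Big)\tan\theta\Big]d\theta. \tag{8}$$

The first term is the differential of a multiple of $\sum_i\sqrt{H_{ii}}$, the objective associated with Adam. The second does net work around a loop that changes $\theta$ at one scale and restores it at another.

### 4.3 General Rules

For a general norm, we consider noise of size one along a direction $u$ and size $t$ across it. With probability of order $t$, the large component is nearly zero and the update is spent on other directions. This lowers the variance along $u$ by order $t$, while the restoring coefficient changes by only $o(t)$. Momentum cannot compensate, because its contributions at nonzero lags also change by $o(t)$. If a potential existed, this first order decrease would force a negative variance across $u$ (Theorem C.1).

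Every spectral rule reduces to normalized SGD when the noise concentrates on one row. Analytic continuation carries the defect from that limit back to full rank features arbitrarily close to the identity (Theorem C.2). For the polar map without momentum, and for NS5 on wide layers with at least three rows, the defect is also nonzero within the row curvature model $JE=C^{1/2}E$ (Proposition C.3).

## 5 Universal Drift

### 5.1 Bilinear Models

Choose stable $J_0$ and a direction $J_1$ with $\Delta(J_0)[J_1]=1$. For a small linear function $s(y)$ and an affine function $\lambda(y)$, the affine features $J=(1+s)J_0+\varepsilon\lambda J_1$ exert the force

$$\langle F(J),dJ\rangle=(\text{a constant form})+\varepsilon\,\frac{\lambda\,ds}{1+s}+O(\varepsilon^2). \tag{9}$$

A second layer cancels the constant form, and rescaling both layers removes the factor $\varepsilon$. Forces from different layers add, and the forms $\lambda\,ds/(1+s)$ span a dense subspace of all one forms.

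This gives our main result, Theorem D.2. Fix a norm or spectral rule with $d\ge2$ and any momentum filter. For every smooth field $f$ on $\mathcal B$, every integer $q\geq 0$, and every $\varepsilon>0$, there is a bilinear problem with stable features and

$$\|b-f\|_{C^q(\mathcal B)}<\varepsilon. \tag{10}$$

With smooth features, $p+2$ layers give $b=f$ exactly, while the Hessian trace equals any prescribed smooth function up to an additive constant.

### 5.2 Recurrent Motion

Hyperbolic attractors persist under small $C^1$ perturbations, so each one appears in the drift of some bilinear problem. Two shared coordinates suffice for an attracting periodic orbit, along which no function can strictly decrease. On the same problem, the SGD objective $\sum_l\|J_l(y)\|_F^2$ is a convex quadratic. The exact construction also lets us choose the two implicit biases independently, so Muon can ascend the same sharpness that SGD descends.

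## 6 Discussion

An exact implicit regularizer for Muon must use assumptions on the model or the noise, because the update rule alone imposes no constraint on the drift. Isotropic gradient noise is one such assumption. The equilibrium covariance found by Anonymous (2026) is then proportional to $C^{-1}$, and Euclidean coupling descends $\log\det C$. Label noise ties the shape of the noise to the curvature, which exposes the defect.

Our problems are constructed so that the conservative parts of the forces cancel. We give no lower bound on the size of the defect, so an approximate objective may still describe typical networks well. The number of bilinear layers depends on the target and the accuracy, and the step size tends to zero after the problem is fixed. We do not treat minibatch sampling, weight decay, or momentum that grows as the step size shrinks.

## 7 Related Work

Motion along a manifold of minima is described by Katzenberger (1991) and, for SGD, by Li et al. (2021). Cycling under specially designed noise appears in Damian et al. (2021) and is proved for the motor example of Li et al. (2021), while label noise gives a gradient flow in that framework. Li et al. (2025) extend the framework to adaptive methods and argue that Shampoo lacks an explicit regularizer. We keep ordinary label noise and identify the closure of the set of possible drifts.

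The closest work is Anonymous (2026), from which we take the coupled model, the question of a scalar objective, the use of homogeneity to select a candidate potential, and the isotropic response identity. Xie (2026) shows that orthogonalization leaves a nonlinear residual covariance, which momentum reduces but does not remove. Chen et al. (2026) study how structured noise shapes the mean update, and Jacobs & Burkholz (2026) obtain mirror flows for smoothed sign dynamics in diagonal networks. Do et al. (2026) prove nonconvergence of Muon from asymmetric data, whereas our label noise is symmetric and the iterates stay near the minima.

Nonconservative averaged forces are familiar in nonequilibrium physics (Basu et al., 2015), and the arcsine law used in (8) is classical (Van Vleck & Middleton, 1966). Proving dynamical complexity by realizing vector fields follows Poláčik (1991). Extracting polynomials by differentiating in a dilation parameter follows Leshno et al. (1993), and our averaging proof uses the Poisson equation method (Pavliotis & Stuart, 2008).

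## 8 Conclusion

Under Gaussian label noise, a normalized update on stable regression layers either descends its stationary loss or can drive the surrounding coordinates along any smooth flow. In dimension at least two, every norm rule and every spectral rule falls in the second class at every fixed momentum. Bilinear regression is already rich enough to approximate all of these flows in the small step limit.

## REFERENCES

Anonymous. After the fact: Coupled updates shape the implicit bias of Muon. Submitted to ICLR 2027, 2026.

U. Basu, C. Maes, and K. Netočný. How statistical forces depend on the thermodynamics and kinetics of driven media. *Physical Review Letters*, 114:250601, 2015.

G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. In *COLT*, 2020.

X. Chen, B. Li, L. Wang, and P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.

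A. Damian, T. Ma, and J. D. Lee. Label noise SGD provably prefers flat global minimizers. In *NeurIPS*, 2021.

T. Do, S. Dereich, and A. Jentzen. On MUON optimization: From non-convergence to an error analysis with Polar Express and the Newton–Schulz polynomial from implementations. arXiv:2608.04607, 2026.

T. Jacobs and R. Burkholz. From parallel to sequential: Small-batch noise restores simplicity bias of Muon. arXiv:2610.16868, 2026.

K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse, and J. Bernstein. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 19, 1991.

M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

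X. Li, H. Wen, and K. Lyu. Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold. In *NeurIPS*, 2025.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. arXiv:2110.06914, 2021.

G. A. Pavliotis and A. M. Stuart. *Multiscale Methods: Averaging and Homogenization*. Springer, 2008.

P. Poláčik. Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. *Journal of Differential Equations*, 89, 1991.

J. H. Van Vleck and D. Middleton. The spectrum of clipped noise. *Proceedings of the IEEE*, 54, 1966.

X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.

## APPENDIX

## A Gaussian Statistics

The process $\zeta_t$ has covariance $vH$ and lag correlations $\rho_j=v^{-1}\sum_ic_ic_{i+|j|}$. These are nonnegative and decay geometrically. Since $c_0>0$, Cauchy–Schwarz gives $\rho_j\le\rho_*<1$ for $j\ne0$. For every centered square integrable scalar function $h$, the Hermite expansion gives

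$$|\mathbb E\,h(\zeta_0)h(\zeta_j)|\le\rho_j\,\mathbb Eh(\zeta_0)^2. \tag{11}$$

Differentiating the Gaussian density shows that $G\mapsto\mathbb E\phi(G+\zeta_0)$ has bounded derivatives of every order, vanishes at zero, and has derivative $KH^{-1}$ there.

**Lemma A.1 (Regularity and stability).** *For a normalized rule, $K$ and $B$ are real analytic in invertible $J$. The stable set is an open cone, on which $F$ is analytic and $\Sigma\succeq0$. It contains every invertible $J$ for a norm rule, and it contains $I$ for a spectral rule.*

*Proof.* The densities of $\zeta_0$ and $(\zeta_0,\zeta_j)$ extend holomorphically to complex symmetric $H$ near any positive definite matrix. The joint density and its derivative in the correlation have an integrable bound there, uniformly over correlations in $[0,\rho_*]$. At correlation zero, the lag covariance vanishes by oddness. The $j$th term of $B$ is therefore holomorphic and uniformly $O(\rho_j)$, which proves analyticity. The matrix $B$ is a limit of covariances of normalized sums, so $B\succeq0$ and $\Sigma=\int_0^\infty e^{-sK}Be^{-sK^\top}ds\succeq0$.

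For a norm rule, $KH^{-1}$ is the Hessian at zero of the convex function $\mathbb E\nu(G+\zeta_0)$. The Gaussian density is positive, so a null direction would make $\nu$ affine along that direction, which is impossible. Thus $K$ is a product of two positive definite matrices and has positive eigenvalues.

For a spectral rule, we use the symmetry argument of Anonymous (2026). If $J$ is diagonal in the basis of matrix entries, changing the sign of a row or column preserves the noise process and commutes with $\Phi_P$. Such changes separate any two entries, so $K$ and $B$ are diagonal. At $J=I$, permutations make $K$ scalar, and its trace is positive because $\langle\Phi_P(z),z\rangle>0$ for $z\neq0$. □

## B Slow Averaging

**Theorem B.1 (Slow limit).** *Fix a normalized rule, a momentum filter, and smooth features that are stable on $\mathcal B$. Start from $y_0$ with all other parameters zero. Suppose the solution $\bar y$ of (6) from $y_0$ stays in the interior of $\mathcal B$ on $[0,T]$. Under Euclidean coupling,*

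$$\max_{t\le T/\eta^2}|y_t-\bar y(\eta^2t)|\longrightarrow0\quad\text{in probability as }\eta\downarrow0.$$

*For a spectral rule under spectral coupling, the same statement holds with $b$ replaced by $\kappa b$, where $\kappa=P(1)v^{-1/2}\,\mathbb E|\xi^e|^{-1}$.*

### B.1 Window Estimates

We first treat Euclidean coupling. Stack the layers, so that $J,K,B,\Sigma$ are block diagonal. Replace $J(y)$ by $J(\chi(y)y)$, where $0\le\chi\le1$ is smooth, supported in $\mathcal B$, and equal to one near the limiting trajectory. The features then lie in a compact stable set and have bounded derivatives on $\mathbb R^p$. Convergence of this modified iteration implies convergence of the original one.

Put $X_t=E_t/\sqrt\eta$, $\phi_t=\phi(N_t)$, $\tau=\lceil\log^2\eta\rceil$, and $R=\eta^{-\delta}$. We write $O_*(a)$ for a quantity bounded by $CR^{C_0}a$, where $C_0$ is an absolute constant and $C$ is independent of $\eta$, and we fix $\delta=1/(4C_0)$. Filter tails beyond $\tau$ are smaller than every power of $\eta$. Let $\mathbb E_s$ denote expectation given the noise before step $s$, and let a subscript $s$ on a function of $y$ denote evaluation at $y_s$. Define

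$$\mathcal G_s=\{|X_i|\le R\text{ for }i\le s,\quad|\xi_i|\le R\text{ for }i<s\}.$$

**Lemma B.2 (Conditional moments).** *Let $t=s+2\tau$. On $\mathcal G_s$, for $s+\tau\le i\le t$,*

$$\mathbb E_s\big|\mathbb E_{s+\tau}\phi_t-K_sE_s\big|=O_*(\eta),\qquad \mathbb E_s[\phi_i\phi_t^\top]=\mathbb E[\phi(\zeta_i)\phi(\zeta_t)^\top]+O_*(\sqrt\eta), \tag{12}$$

*where $\zeta$ is the stationary process with features frozen at $J_s$.*

*Proof.* For $s\le i\le t$, boundedness of $\phi$ gives $|E_i-E_s|\le C\eta\tau$. Also $|\nabla_y\ell_i|\le C|E_i|(|E_i|+|\xi_i|)$, so $\mathbb E_s|y_i-y_s|=O_*(\eta)$.

Given the past at step $t$, the input $N_t$ is Gaussian with covariance $c_0^2H_t$ and some mean $\mu_t$. Hence $\mathbb E_t\phi_t$ is a uniformly Lipschitz function of $(\mu_t,y_t)$. The preceding bounds give

$$\mathbb E_s\Big|\mu_t-H_sE_s+J_s^\top\sum_{j=1}^\tau c_j\xi_{t-j}\Big|=O_*(\eta).$$

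The displayed noises are independent of the past at step $s+\tau$. Completing their series with independent copies replaces $\mathbb E_{s+\tau}\phi_t$ by the average of $\phi(H_sE_s+\zeta_0)$ over $\zeta_0$, with mean error $O_*(\eta)$. This average is $K_sE_s+O(|E_s|^2)$, which proves the first estimate.

Given its past, $g_i$ has law $N(H_iE_i,H_i)$, at total variation distance at most $C(|E_i|+|y_i-y_s|)$ from $N(0,H_s)$. Summing over the window, the conditional law of $(g_s,\dots,g_t)$ is within $O_*(\sqrt\eta)$ of the product law. Under that law, $(N_i,N_t)$ is Gaussian, and its mean and covariance differ from those of $(\zeta_i,\zeta_t)$ only through filter tails. The latter covariance is uniformly nondegenerate for $i<t$, and for $i=t$ we compare the single variables. This proves the second estimate. □

### B.2 Quadratic Correctors

Let $Q(y)$ be symmetric, bounded, and Lipschitz, and solve $K^\top\Lambda+\Lambda K=Q$. Then $\Lambda$ is bounded and Lipschitz, and $\operatorname{tr}(\Lambda B)=\operatorname{tr}(Q\Sigma)$. For $t=s+2\tau$, put

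$$\begin{aligned}D_t&=X_{t+1}^\top\Lambda_sX_{t+1}-X_t^\top\Lambda_sX_t\\&=-2\sqrt\eta\,\phi_t^\top\Lambda_sX_s+2\eta\sum_{i=s}^{t-1}\phi_t^\top\Lambda_s\phi_i+\eta\,\phi_t^\top\Lambda_s\phi_t.\end{aligned}$$

Apply the first estimate in (12) to the first term and to the indices $i<s+\tau$, and apply the second estimate to the remaining terms. On $\mathcal G_s$ this gives

$$\mathbb E_sD_t=-\eta\big[X_s^\top Q_sX_s-\operatorname{tr}(Q_s\Sigma_s)\big]+O_*(\eta^{3/2}),\qquad |D_t|\le C\sqrt\eta R.$$

The variables $1_{\mathcal G_s}(D_t-\mathbb E_sD_t)$ are martingale differences along each residue class modulo $2\tau+1$. By Azuma's inequality and a union bound, with probability tending to one their sum over every interval $I$ within the horizon is at most $C\tau^2R\sqrt{\eta|I|}$ in absolute value. With probability tending to one, we also have $|\xi_t|\le R$ throughout. We work on these events for the finitely many choices of $Q$ below.

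Let $\sigma$ be the first time that $|X_t|>R$, and put $W_t=X_t^\top\Lambda_{t-2\tau}X_t$. Before $\sigma$, the steps of $y$ are $O_*(\eta^{3/2})$, so $W_{t+1}-W_t=D_t+O_*(\eta^{3/2})$. For $2\tau\le t_1\le t_2\le\sigma$ within the horizon, and $x=\eta(t_2-t_1)$, we obtain

$$W_{t_2}-W_{t_1}=-\eta\sum_{s=t_1-2\tau}^{t_2-2\tau-1}\big[X_s^\top Q_sX_s-\operatorname{tr}(Q_s\Sigma_s)\big]+O_*(x\sqrt\eta)+O(\tau^2R\sqrt x). \tag{13}$$

### B.3 Averaging Proof

*Proof of Theorem B.1 under Euclidean coupling.* Take $Q=I$, so that $\lambda_-I\preceq\Lambda\preceq\lambda_+I$ with positive constants. Suppose $\sigma\le T/\eta^2$. Let $t_2=\sigma$, and let $t_1$ be the last earlier time with $|X_{t_1}|\le\theta R$, where $\theta^2=\lambda_-/(2\lambda_+)$. The steps of $X$ are $O(\sqrt\eta)$, so $t_1\ge2\tau$ and every term of (13) has $|X_s|\ge\theta R/2$. Hence

$$\tfrac12\lambda_-R^2\le-cR^2x+C\tau^2R\sqrt x\le C'\tau^4,$$

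which is false for small $\eta$. Thus $\sigma>T/\eta^2$ with probability tending to one.

Now take $Q=Q^j=\frac12\partial_jH$, for which $\operatorname{tr}(Q^j\Sigma)=-b_j$. Multiplying (13) by $\eta$ gives, uniformly over the horizon,

$$\eta^2\sum_{s<t}\big[X_s^\top Q_s^jX_s+b_j(y_s)\big]=O_*(\sqrt\eta). \tag{14}$$

The step of $y_j$ is $-\eta^2X_t^\top Q^j_tX_t+\eta^{3/2}\langle\partial_jJ_tX_t,\xi_t\rangle$. By Doob's inequality, the partial sums of the second term, stopped at $\sigma$, have maximum $O(R\sqrt\eta)$ in $L^2$. Therefore $y_t=y_0+\eta^2\sum_{s<t}b(y_s)+o_{\mathbb P}(1)$ uniformly, and Grönwall's inequality completes the proof. □

### B.4 Spectral Coupling

*Proof of Theorem B.1 under spectral coupling.* The one row layer has update direction $P(1)(N^y_t,N^e_t)/\varrho_t$, where $\varrho_t^2=|N_t^y|^2+|N_t^e|^2$. Include $e$ among the stacked layers, with features $I$ and the stable rule $P(1)z/|z|$.

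Given the past, $N^e_t$ is Gaussian with covariance $c_0^2I$. Its inverse moments of each order below $n_0$ are therefore bounded, and $\mathbb P(|N^e_t|<1/R)\le CR^{-n_0}$. Choose $n_0>\max(2/\delta,16)$. Then $|N_t^e|\ge1/R$ throughout the horizon with probability tending to one. On $\mathcal G_s$, the inputs $N_i^y$ in the window are $O_*(\sqrt\eta)$ in every conditional $L^q$.

The steps of $y$ are always $O(\eta)$, which suffices in Lemma B.2. The update direction of $e$ differs from its assigned rule by at most $C|N_i^y|^2/|N_i^e|^2$, with conditional mean $O_*(\eta)$, so (12) holds for the actual updates. On the events above, the steps of $y$ before $\sigma$ are again $O_*(\eta^{3/2})$. Thus (13), the bound on $\sigma$, and (14) remain valid.

To identify the drift, let $t=s+2\tau$ and $w_t=|e_s-\sum_{j\le\tau}c_j\xi^e_{t-j}|^{-1}$. Hölder's inequality and the inverse moments give $\varrho_t^{-1}-w_t=O_*(\eta)$ in conditional $L^2$, and $P(1)\mathbb E_sw_t=\kappa+O_*(\sqrt\eta)$. The weight $w_t$ depends only on the past at step $s$ and on the sequence $\xi^e$. Conditioning on that entire sequence shows that $w_t\langle\partial_jJ_iE_i,\xi_i\rangle$ has conditional mean zero for $i\ge s$, since $\partial_jJ$ vanishes on the $e$ block. Consequently, on $\mathcal G_s$,

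$$\mathbb E_s[y_{t+1,j}-y_{t,j}]=-\kappa\eta^2X_s^\top Q_s^jX_s+O_*(\eta^{5/2}).$$

The centered steps, multiplied by $1_{\mathcal G_s}$, are $O_*(\eta^{3/2})$ in $L^2$. Doob's inequality along residue classes bounds their maximal partial sum by $O_*(\sqrt\eta)$ in $L^2$. Equation (14) and Grönwall's inequality finish the proof. □

## C Nonzero Defect

### C.1 Norm Rules

**Theorem C.1 (Defect for every norm).** *Let $\nu$ be a norm on $\mathbb R^d$ with $d\ge2$, and fix any momentum filter. Let $u$ be a Euclidean unit vector at which $\nu$ is differentiable, and put $\Pi=I-uu^\top$ and $J_t=uu^\top+t\Pi$. Then $\Delta(J_t)[\Pi]\ne0$ for some $t\in(0,1]$. Moreover, the defect is nonzero at features arbitrarily close to $I$.*

*Proof.* Write $\zeta_j/\sqrt v=\gamma_ju+tz_j$, where $\gamma_j$ is a standard normal scalar and $z_j$ is an independent standard normal vector in $u^\perp$. Both processes have correlations $\rho_j$. Put $\nu_0=\nu(u)$ and $q_z(s)=\nu(su+z)$. Almost surely,

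$$a_j:=\langle u,\phi(\zeta_j)\rangle=q_{z_j}'(\gamma_j/t).$$

The function $q_z$ is convex and $\nu_0$-Lipschitz. Differentiability at $u$ gives $q_z(S)+q_z(-S)-2\nu_0S\to0$ as $S\to\infty$. Splitting the line at zero, and then at a minimizer of $q_z$, yields two identities with nonnegative integrands,

$$\int_{\mathbb R}\big(\nu_0-\operatorname{sign}(s)q_z'(s)\big)ds=2\nu(z),\qquad\int_{\mathbb R}\big(\nu_0-|q_z'(s)|\big)ds=2\min q_z. \tag{15}$$

The last minimum is positive for nonzero $z\in u^\perp$.

Define the centered residual $\epsilon_j=\nu_0\operatorname{sign}\gamma_j-a_j$. Substituting $\gamma=ts$ and using the first identity, with dominated convergence for the second estimate below, gives

$$\mathbb E\big[|\epsilon_0|(1+|z_0|)\big]=O(t),\qquad\mathbb E|\gamma_0\epsilon_0|=o(t).$$

Hence, with $k_0=\nu_0\sqrt{2/\pi}$,

$$\sqrt v\,K^\top u=\mathbb E[(\gamma_0u+tz_0)a_0]=(k_0+o(t))\,u+h,\qquad h\perp u,\quad|h|=O(t^2). \tag{16}$$

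We next estimate $u^\top Bu=\sum_j\mathbb Ea_0a_j$. At lag zero, the second identity in (15) gives, for some $c>0$ and all small $t$,

$$\nu_0^2-\mathbb Ea_0^2\ \ge\ \nu_0\,\mathbb E(\nu_0-|a_0|)\ \ge\ ct,$$

and the left side is also $O(t)$. For $j\ne0$,

$$\mathbb Ea_0a_j=\nu_0^2\,\mathbb E[\operatorname{sign}\gamma_0\operatorname{sign}\gamma_j]-2\nu_0\,\mathbb E[\epsilon_0\operatorname{sign}\gamma_j]+\mathbb E\epsilon_0\epsilon_j.$$

Since $|\mathbb E[\operatorname{sign}\gamma_j\mid\gamma_0,z_0]|\le C\rho_j|\gamma_0|$, the middle terms sum to $o(t)$. The joint density of $(\gamma_0,\gamma_j)$ is uniformly bounded, so (15) gives $|\mathbb E\epsilon_0\epsilon_j|\le Ct^2$. Equation (11) also gives the bound $C\rho_jt$, so the last terms sum to $o(t)$ as well. Thus there are constants $b_0$ and $c>0$ with

$$u^\top Bu\to b_0,\qquad u^\top Bu\le b_0-ct\quad\text{for small }t. \tag{17}$$

Put $w_1=u^\top\Sigma u\ge0$ and $w_2=\langle F,\Pi\rangle=t\operatorname{tr}(\Pi\Sigma)\ge0$, so that $V(t):=V(J_t)=w_1+tw_2$. Suppose the defect vanishes on $(0,1]$. Then $V'=w_2\ge0$, so $0\le V\le V(1)$. Pairing (5) with $u$ and using (16) gives

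$$(k_0+o(t))\,w_1+h^\top\Sigma u=\tfrac12\sqrt v\,u^\top Bu,\qquad|h^\top\Sigma u|\le|h|\sqrt{w_1w_2/t}\le Ct\sqrt{tw_2}. \tag{18}$$

As $tw_2\le V(1)$, we obtain $w_1\to w_0:=\sqrt v\,b_0/(2k_0)$. It follows that $tV'=V-w_1\to V(0+)-w_0$, and this limit is zero because $V$ is bounded. Hence $V(0+)=w_0$ and $tw_2\to0$.

The cross term in (18) is now $o(t)$, so (17) gives $w_1\le w_0-c't$ for small $t$, with $c'>0$. Therefore

$$\frac d{dt}\,\frac{V-w_0}{t}=\frac{w_0-w_1}{t^2}\ge\frac{c'}t.$$

Integration shows that $(V-w_0)/t\to-\infty$ as $t\downarrow0$, contradicting $V\ge V(0+)=w_0$.

Finally, $t\mapsto\Delta(J_t)[\Pi]$ is analytic on $(0,\infty)$ and not identically zero, so it is nonzero at points arbitrarily close to $t=1$. □

### C.2 Spectral Rules

On any linear family of features, (7) and homogeneity show that the defect vanishes on an open set exactly when the form $\langle F,dJ\rangle$ is closed there.

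**Theorem C.2 (Defect for every spectral function).** *For every spectral rule on $k\times n$ matrices with $kn\ge2$, and every momentum filter, the defect is nonzero at stable features arbitrarily close to $I$.*

*Proof.* After transposing, assume $n\ge2$. Take $J=\operatorname{diag}(r_a)$ in the basis of matrix entries. By the proof of Lemma A.1, $K$ and $B$ are diagonal, so $F_a=r_aB_a/(2K_a)$. Label the first two entries of the first row by $1$ and $2$. If the defect vanished near $I$, then $\partial_2F_1=\partial_1F_2$ there. After multiplication by $K_1^2K_2^2$ this is an analytic identity, so it holds on the whole positive orthant wherever $K_1K_2\ne0$.

Now send all other $r_a$ to zero. When a matrix approaches a nonzero matrix supported on its first row $z$, its leading normalized singular value tends to one, and its other left singular vectors become orthogonal to the first coordinate. Since $P$ is bounded and continuous at one, the first row of $\Phi_P$ tends to $P(1)z/|z|$.

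By dominated convergence and (11), the quantities $K_1,K_2,B_1,B_2$ converge, locally uniformly in $(r_1,r_2)$, to those of the norm rule $\nu(z)=P(1)|z|$ on $\mathbb R^2$. The limits of $K_1$ and $K_2$ are positive. The integral of $F_1dr_1+F_2dr_2$ around every rectangle in the quadrant therefore vanishes in the limit. The defect of this norm rule then vanishes on diagonal features, contradicting Theorem C.1 with $u=(1,0)$. □

### C.3 Row Curvature

**Proposition C.3 (Row features).** *Consider the features $JE=\operatorname{diag}(r_1,\dots,r_k)E$ with $r_i>0$. They are stable for every spectral rule. The defect within this family is not identically zero in either of the following cases.*

1. *The rule is the polar map, there is no momentum, and $2\le k\le n$.*
2. *The function $P$ is $C^1$ and not affine on $(0,1)$, the momentum filter and $k\ge3$ are fixed, and $n$ is sufficiently large.*

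*Proof.* Let $Z$ be a standard Gaussian matrix with rows $z_i$, let $\phi_i$ be row $i$ of $\Phi_P(\operatorname{diag}(r)Z)$, and put $m_i=\mathbb E\langle\phi_i,z_i\rangle$. The matrix $\Phi_P(X)X^\top$ is positive semidefinite with the same range as $X$, so $m_i>0$. By column symmetry, $K$ has the value $r_im_i/(n\sqrt v)$ on row $i$, which proves stability. If $B^{(i)}$ is the trace of $B$ over that row, the force on $r_i$ is $f_i=n\sqrt v\,B^{(i)}/(2m_i)$.

In the first case, $B^{(i)}=1$ and $m_i=\partial_i\mathcal R$, where $\mathcal R(r)=\mathbb E\|\operatorname{diag}(r)Z\|_*$. Closedness would give $\partial_{ij}\mathcal R\,(m_i^{-2}-m_j^{-2})=0$. By analyticity and permutation symmetry, either all mixed derivatives vanish or all $m_i$ coincide. With homogeneity, either alternative makes $\mathcal R$ linear. This contradicts the strict inequality $\mathbb E\|Z\|_*<\sum_i\mathbb E|z_i|$.

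In the second case, put $x=r/|r|$. As $n\to\infty$, the law of large numbers gives $\phi_i-P(x_i)z_i/\sqrt n\to0$ in probability. With (11) and $\sum_j\rho_j=1/v$, this yields $m_i/\sqrt n\to P(x_i)$ and $B^{(i)}\to P(x_i)^2/v$, locally uniformly in $r$. Thus $2\sqrt{v/n}\,f_i\to P(x_i)$. The form $\sum_iP(x_i)dr_i$ is closed only if $P'(x_i)=P'(x_j)$ whenever $x_i^2+x_j^2<1$, which would make $P$ affine. Some rectangle therefore has a nonzero integral in the limit, and hence for all large $n$. □

## D Realizing Flows

**Theorem D.1 (Dichotomy).** *Fix a normalized rule and a momentum filter. Let $\mathcal U$ be a relatively open cone of stable features in a linear space $\mathcal L$ of matrices. If $\Delta(J)[J_1]=0$ for all $J\in\mathcal U$ and $J_1\in\mathcal L$, then every model with features in $\mathcal U$ has $b=-\nabla\sum_lV(J_l(y))$. Otherwise the following hold for every $p$, every ball $\mathcal B$, and every smooth field $f$ on $\mathcal B$.*

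1. *For every $q$ and $\varepsilon>0$, finitely many affine feature maps $\mathcal B\to\mathcal U$ give $\|b-f\|_{C^q}<\varepsilon$.*
2. *For every smooth function $S$, there are $p+2$ smooth feature maps $\mathcal B\to\mathcal U$ for which $b=f$ and $\sum_l\operatorname{tr}H_l-S$ is constant.*

*Proof.* The first alternative follows from (6) and (7). Otherwise choose $J_0,J_1$ with $\Delta(J_0)[J_1]=1$, and put $V_0=V(J_0)$. We have $V_0>0$. Indeed, if $V_0=0$, the positive semidefinite function $\Sigma$ would vanish at $J_0$ together with its derivative, and so would the defect. Write $\omega_J=\langle F(J(y)),dJ(y)\rangle$ and $\alpha=-\sum_jf_j\,dy_j$. We must approximate or attain $\alpha$ by a sum of forms $\omega_J$.

For the first claim, let $\mathcal C$ be the $C^q$ closure of finite sums of $\omega_J$ with $J$ affine. Since $\omega_{cJ}=c\,\omega_J$ for $c>0$, this is a closed convex cone. For linear $s$ and large $M$, the features $(M+s)J_0$ give $V_0\,ds$, so $\mathcal C$ contains every constant form.

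Let $s$ be linear with $|s|\le1/2$ on $\mathcal B$, and let $\lambda$ be affine. For small $\varepsilon$, the features $J=(1+s)J_0+\varepsilon\lambda J_1$ lie in $\mathcal U$. Homogeneity gives $F(J)=F\big(J_0+\frac{\varepsilon\lambda}{1+s}J_1\big)$, so

$$\omega_J=V_0\,ds+\varepsilon\langle F(J_0),J_1\rangle\,d\lambda+\varepsilon\,\frac{\lambda\,ds}{1+s}+O_{C^q}(\varepsilon^2).$$

Cancel the two constant forms, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This shows that $\lambda\,ds/(1+s)\in\mathcal C$. Both signs of $\lambda$ are allowed, so $\mathcal C$ contains the closed linear span of these forms.

Replacing $s$ by $\theta s$ and taking Taylor coefficients at $\theta=0$ places every $\lambda s^j\,ds$ in that span. Powers of linear functions span the polynomials, so the span contains $\lambda\,d\pi$ for every polynomial $\pi$. It then contains $\pi\,dy_j=d(y_j\pi)-y_j\,d\pi$. Polynomial forms are dense among smooth forms in $C^q(\mathcal B)$, which proves the first claim.

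For the second claim, define

$$A(\theta)=\int_0^\theta\langle F(J_0+\theta'J_1),J_1\rangle\,d\theta',\qquad\psi(\theta)=V(J_0+\theta J_1)-A(\theta).$$

Then $\psi(0)=V_0$ and $\psi'(0)=1$, so $\psi$ is invertible near zero. For $J=r(y)(J_0+\theta(y)J_1)$ with $r>0$, direct differentiation gives

$$\omega_J=\psi(\theta)\,dr+d\big(rA(\theta)\big). \tag{19}$$

Let $L$ exceed the radius of $\mathcal B$. For $j=1,\dots,p$ and large $M$, choose $r_j=M(L+y_j)$ and $\theta_j=\psi^{-1}(V_0-f_j/M)$. By (19), these $p$ layers contribute $\alpha+dU$ for a smooth function $U$. Let $S_1$ be the sum of their Hessian traces.

Add two layers with features $(r_0\pm h)J_0$, where

$$r_0=M'-\frac U{2V_0},\qquad h^2=\frac54M'^2-r_0^2+\frac{S-S_1}{2\|J_0\|_F^2}.$$

For large $M'$ we have $h^2=M'^2/4+O(M')$, so $h$ is smooth and $0<h<r_0$. Their total force is $2V_0\,dr_0=-dU$. Their total trace is $2(r_0^2+h^2)\|J_0\|_F^2$, which equals $S-S_1$ plus a constant. □

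**Theorem D.2 (Universal drift).** *Fix a norm rule or a spectral rule in dimension $d\ge2$, a momentum filter, and a smooth field $f$ on a closed ball $\mathcal B\subset\mathbb R^p$. Use Euclidean coupling or, for a spectral rule, either coupling. Then the following hold for the limiting drift of training on (1), in the sense of Theorem B.1.*

1. *For every $q$ and $\varepsilon>0$, there is a bilinear problem whose limiting drift is within $\varepsilon$ of $f$ in $C^q(\mathcal B)$.*
2. *For every smooth $S$, there is a problem with $p+2$ smooth feature maps whose limiting drift is $f$ and whose Hessian trace at $(y,0)$ is $S(y)$ plus a constant.*

*In both cases, every block $H_l(y)$ can have condition number arbitrarily close to one.*

*Proof.* Let $\mathcal U$ be a small open conic neighborhood of $I$, which is stable by Lemma A.1. By Theorems C.1 and C.2, the defect does not vanish identically on $\mathcal U$. Apply Theorem D.1 to $f$, or to $f/\kappa$ under spectral coupling, and then apply Theorem B.1. The parameters $e$ add only a constant to the Hessian trace. □

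**Corollary D.3 (No objective in any geometry).** *For every rule, filter, and coupling in Theorem D.2, there is a bilinear problem with $p=2$ whose limiting drift has an attracting periodic orbit. This drift is not a positive multiple of a gradient in any Riemannian metric. More generally, every compact hyperbolic attractor of a smooth flow in $\mathbb R^p$ occurs, up to orbit equivalence, in the limiting drift of a bilinear problem.*

*Proof.* A compact hyperbolic attractor persists, up to orbit equivalence, under sufficiently small $C^1$ perturbations of the field (Katok & Hasselblatt, 1995, Chapter 18). Apply the first part of Theorem D.2 with $q=1$ on a ball containing the attractor in its interior. For the periodic orbit, take $f(y)=(1-|y|^2)y+(-y_2,y_1)$ on the ball of radius two. A gradient representation would make its potential strictly monotone around the closed orbit, which is impossible. □
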